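# Exact Thresholds for Truncated Quadratic Regularization

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider signals and images estimated as global minimizers of a least-squares term plus a truncated quadratic penalty on differences. Nikolova proved that each difference of such a signal avoids an interval that does not depend on the data. That interval can shrink to a point as the signal gets longer, and the result does not cover images.**

**We give explicit thresholds for an arbitrary observation operator and an arbitrary family of differences. For linearly independent differences, and in particular for signals, they are exact: a value occurs at a global minimizer for some data if and only if the thresholds allow it. The true forbidden interval stays open uniformly in the number of samples. For image denoising, the thresholds are exact under weak smoothing. Away from the border of the image, they are optimal within a factor 2 for all parameters, and within a factor tending to 3/2 under strong smoothing. The ratio of the two optimal thresholds grows at least linearly with the smoothing parameter for signals, but never exceeds 3 in the interior of an image.**

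***Index Terms*—Crack tip, edge detection, inverse problems, Mumford–Shah functional, nonconvex regularization, thresholding, weak membrane, weak string.**

## I. Introduction

Let $A\in\mathbb R^{m\times n}$ be an observation operator and $y\in\mathbb R^m$ the data. We study the global minimizers $\hat x\in\mathbb R^n$ of

$$\mathcal E(x,y)=\|Ax-y\|^2+\sum_{k=1}^r\varphi(g_k^Tx), \tag{1}$$

$$\varphi(t)=\min\{\lambda^2t^2,\alpha\},\qquad \theta:=\sqrt\alpha/\lambda, \tag{2}$$

where $\alpha,\lambda>0$ and the $g_k^T$ are the nonzero rows of a matrix $G$. We call $g_k^Tx$ a *difference*, and a *jump* if $|g_k^Tx|\ge\theta$. For signals, $G=D$, where $(Dx)_k=x_k-x_{k+1}$. For images, the differences are taken between adjacent pixels and are linearly dependent. These models originate in [1], [2]. Their ability to separate edges from smooth zones is described by the sets

$$\mathcal T_k:=\{|g_k^T\hat x| :\ \hat x \text{ is a global minimizer of }\mathcal E(\cdot,y)\text{ for some }y\in\mathbb R^m\}. \tag{3}$$

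The main theorem of Nikolova [3, Th. 3] concerns $G=D$ and $A\mathbf 1\ne0$. Let $M$ be the orthogonal projection onto $(A\mathbf 1)^\perp$, and let $u_k$ be the step with entries $0$ up to position $k$ and $1$ afterwards. If $MAu_k\neq0$, the theorem says that

$$\mathcal T_k\subseteq[0,\theta\Gamma_k]\cup[\theta/\Gamma_k,\infty[, \tag{4}$$

$$\Gamma_k^2=\frac{\xi_k}{\lambda^2+\xi_k},\qquad \xi_k=\|MAu_k\|^2. \tag{5}$$

This is only a necessary condition. For $A=I$ one has $\xi_k=k(n-k)/n$, so (4) excludes almost nothing in the middle of a long signal. Explicit thresholds for general $g_k$ were left as an open question in [3].

A version of (4) for linearly independent $g_k$, again obtained by moving one difference at a time, is given in [4]. Fornasier and Ward [5] derived a separation of this kind for truncated $p$th powers by iterative thresholding. For $p=2$, it has a squared operator norm in place of the squared column norm $\xi_k$, so it does not improve (4). Lower bounds on the nonzero differences of images are known for potentials that are nonsmooth at zero [4], [6], and exact recovery of high-contrast signals by truncated potentials is studied in [7]. For denoising, Blake and Zisserman [2] computed a contrast threshold and a gradient limit by examining steps and ramps. To our knowledge, $\mathcal T_k$ has not been determined.

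Our main result, Theorems 1 and 2, replaces $\Gamma_k$ by an explicit constant $\gamma_k\le\Gamma_k$, defined for all $A$ and $G$. The inclusion (4) then holds in full generality, and it becomes an *equality* whenever $g_k$ is not a combination of the other $g_i$. In the setting of [3], no further improvement is therefore possible, for any operator, position or parameters. For images, we prove equality for denoising with $\lambda^2\le1/5$, and optimality within a small explicit factor for all $\lambda$, away from the border.

The quantity $1-\gamma_k^2$ is a leverage in the sense of regression diagnostics, and the inclusion is proved by a leave-one-out comparison. It could also be reached by combining the sparse reformulation of robust regression in [8] with the bounds on $\ell_0$ minimizers in [9]. Our main work lies in the converse statements. The one for images with large $\lambda$ relies on Chambolle's continuum limit [10], [11] and on the crack-tip theorems of Bonnet and David [12].

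### A. Organization of the Paper

Section II gives the constraints satisfied by all global minimizers. Their exactness, and the comparison with (4), are the subject of Section III. Images are treated in Section IV. Section V contains a numerical illustration, and Section VI concludes. The proofs are in Appendixes B–D and use the tools of Appendix A.

## II. Constraints Satisfied by Every Global Minimizer

We write $\mathcal J(x)=\{k:|g_k^Tx|\ge\theta\}$ for the set of jumps, $e_k$ for the $k$th basis vector of $\mathbb R^r$, $\#$ for cardinality and $\dagger$ for the pseudoinverse. Put

$$H=A^TA+\lambda^2G^TG,\qquad Q=I-\lambda^2GH^\dagger G^T,\qquad \gamma_k^2=Q_{kk}=1-\lambda^2g_k^TH^\dagger g_k. \tag{6}$$

No rank assumption is made. For a set of indexes $K$, the matrix $G_K$ consists of the corresponding rows of $G$, and $Q_K$ is the corresponding principal submatrix of $Q$.

*Proposition 1:* We have

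$$\gamma_k^2=\frac{\kappa_k}{\lambda^2+\kappa_k},\qquad \kappa_k=\min\Big\{\|Av\|^2+\lambda^2\sum_{i\ne k}(g_i^Tv)^2:\ g_k^Tv=1\Big\}. \tag{7}$$

Thus (6) defines $\gamma_k\in[0,1[$, and $\gamma_k=0$ if and only if some $v$ satisfies $Av=0$ and $Gv=e_k$.

For $G=D$, the constant $\xi_k$ is the same minimum under the additional constraints $g_i^Tv=0$, $i\ne k$. The improvement comes from letting the other differences adjust when the $k$th one changes.

*Proposition 2:* Let $\hat x$ be a global minimizer of $\mathcal E(\cdot,y)$, let $K\subseteq\{1,\dots,r\}$, and put $t=G_K\hat x$.

a) If $K$ contains no jump of $\hat x$, then for every vector $c$,

$$(c^Tt)^2\le\theta^2\,(\#K)\;c^TQ_Kc. \tag{8}$$

b) If $K$ consists of jumps of $\hat x$, then

$$t^TQ_Kt\ge\theta^2\,\#K. \tag{9}$$

The case $K=\{k\}$ answers the question left open in [3].

*Theorem 1:* For all $A$, $G$, $\alpha$, $\lambda$ and $k$,

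$$\mathcal T_k\subseteq[0,\theta\gamma_k]\cup[\theta/\gamma_k,\infty[, \tag{10}$$

where the second interval is empty if $\gamma_k=0$. If $\gamma_k>0$ and $\hat x$ is the only global minimizer of $\mathcal E(\cdot,y)$, then $|g_k^T\hat x|$ equals neither $\theta\gamma_k$ nor $\theta/\gamma_k$.

For $G=D$, the case $\gamma_k=0$ is that of the unobservable differences in [3, Th. 4].

## III. Zones Where a Global Minimizer Does Lie

The vector $g_k$ lies outside the span of the other $g_i$ exactly when $Gv_k=e_k$ has a solution $v_k$. This holds for every $k$ if the rows of $G$ are independent. Examples are the differences of any fixed order of a signal, and the differences along a tree. For $G=D$, one can take $v_k=-u_k$.

*Theorem 2:* Suppose that $Gv_k=e_k$ for some $v_k$. Then, for all $A$, $\alpha$ and $\lambda$,

$$\mathcal T_k=[0,\theta\gamma_k]\cup[\theta/\gamma_k,\infty[. \tag{11}$$

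All these values are reached with the noise-free data $y=sAv_k$, $s\ge0$. For such data, a global minimizer is

$$\hat x=\begin{cases}s\,(v_k-\lambda^2H^\dagger g_k),&\text{with } g_k^T\hat x=s\gamma_k^2,\quad\text{if } s\gamma_k\le\theta,\\ s\,v_k,&\text{with } g_k^T\hat x=s,\qquad\text{if } s\gamma_k\ge\theta.\end{cases} \tag{12}$$

The thresholds of [3] agree with the exact ones only under an orthogonality condition.

*Proposition 3:* Let $G=D$ and $A\mathbf 1\ne0$. Then $\gamma_k\le\Gamma_k$, with equality if and only if $MAu_k$ is orthogonal to $MAu_i$ for all $i\ne k$. For $A=I$ and $n\ge3$, the inequality is strict for every $k$.

We next bound $\gamma_k$ independently of $n$. We say that $G$ *comes from a graph* if the samples are the nodes of a simple graph and there is one difference $x_p-x_q$ for each link $\{p,q\}$. A *grid* is a finite set $V\subset\mathbb Z^d$ in which nearest neighbors are linked.

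*Proposition 4:* Let $a>0$ satisfy $\|A\|\le a$, and put $\Lambda=\lambda^2/a^2$. If $G$ comes from a graph with degrees at most $\Delta$, then

$$\gamma_k^2\le\frac{1+(\Delta-1)\Lambda}{1+(\Delta+1)\Lambda}. \tag{13}$$

If $G$ comes from a grid in $\mathbb Z^d$, then

$$\gamma_k^2\le1-\frac1d+\frac1{d(2\pi)^d}\int_{[-\pi,\pi]^d}\frac{d\omega}{1+\Lambda\sum_{i=1}^d(2-2\cos\omega_i)}. \tag{14}$$

In particular, for $G=D$ and all $n$ and $k$, the ratio of the two thresholds satisfies

$$\gamma_k^{-2}\ge\sqrt{1+4\lambda^2/a^2}. \tag{15}$$

*Example 1:* Take $A=I$ and $G=D$, and define $\tau>0$ by $2\cosh\tau=2+\lambda^{-2}$. By the matrix inversion lemma, $Q$ is the inverse of the tridiagonal matrix $I+\lambda^2DD^T$. For $i\le k$, its entries are

$$Q_{ik}=\frac{\sinh(i\tau)\sinh((n-k)\tau)}{\lambda^2\sinh\tau\,\sinh(n\tau)}.$$

Since $2\lambda^2\sinh\tau=\sqrt{1+4\lambda^2}$, we obtain

$$\gamma_k^2=\frac{2\sinh(k\tau)\sinh((n-k)\tau)}{\sqrt{1+4\lambda^2}\,\sinh(n\tau)},\qquad\text{whereas}\qquad\Gamma_k^2=\frac{k(n-k)}{k(n-k)+n\lambda^2}. \tag{16}$$

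As $k$ and $n-k$ grow, $\Gamma_k\to1$, while (15) with $a=1$ becomes an equality in the limit. For large $\lambda$, the limiting thresholds are asymptotic to $h_0=\sqrt{2\alpha/\lambda}$ and $h_0/(2\lambda)$. These are the contrast threshold and the gradient limit of [2], which thus govern the minimizers for arbitrary data. △

## IV. Thresholding in Images

When the $g_k$ are dependent, the inclusion (10) can be strict.

*Example 2:* Let $n=1$, $A=1$ and $g_1=g_2=1$. Then $\gamma_1^2=(1+\lambda^2)/(1+2\lambda^2)$. The penalty $2\varphi$ is itself a truncated quadratic with the same $\theta$, and Theorem 2 applied to it gives the exact squared constant $1/(1+2\lambda^2)$. △

Nevertheless, cycles in a graph do not affect exactness when the smoothing is weak.

*Theorem 3:* Let $A=I$, and let $G$ come from a graph with degrees at most $\Delta$, where $\Delta\ge4$. If $\lambda^2\le1/(\Delta+1)$, then (11) holds for every $k$. For a grid in $\mathbb Z^2$, this covers $\lambda^2\le1/5$.

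To discuss larger $\lambda$, define the optimal thresholds

$$\theta_k^-=\sup\big(\mathcal T_k\cap[0,\theta[\,\big),\qquad\theta_k^+=\inf\big(\mathcal T_k\cap[\theta,\infty[\,\big). \tag{17}$$

For signals, $\theta_k^+/\theta_k^-$ grows at least linearly in $\lambda$ by (15). For $d=2$, the right side of (14) only decreases to $1/2$. The next theorem shows that this saturation is a property of the estimator itself.

*Theorem 4:* There is an absolute constant $C$ with the following property. Let $G$ come from a grid $V\subset\mathbb Z^d$, $d\ge2$, and let $A^TA\succeq\sigma^2I$ with $\sigma>0$. Suppose that $V$ contains every lattice point within sup-norm distance $C\max\{1,\lambda/\sigma\}$ of the two pixels of link $k$. Then

$$\theta_k^+\le3\,\theta_k^-. \tag{18}$$

Consequently,

$$\frac{\theta}{3\gamma_k}\le\theta_k^-\le\theta\gamma_k\qquad\text{and}\qquad\frac\theta{\gamma_k}\le\theta_k^+\le3\theta\gamma_k. \tag{19}$$

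To prove it, we show that some global minimizer has a contour that ends inside the image. At the end of this contour, a square of four pixels has exactly one jump among its sides. That jump is the sum of three differences that are not jumps, which gives (18).

*Corollary 1:* In Theorem 4, let $d=2$. Neither threshold in (10) can be improved by a factor larger than $3\gamma_k^2$, and $3\gamma_k^2\le 3/2+o(1)$ as $\lambda/\|A\|\to\infty$. If $A=I$, neither can be improved by a factor larger than $2$, whatever $\alpha$ and $\lambda$ are.

## V. Numerical Illustration

The table evaluates (16) for denoising with $\lambda=10$ at the middle position $k=n/2$. It lists the forbidden interval for $|\hat x_k-\hat x_{k+1}|/\theta$.

| $n$ | Interval given by [3] | Exact interval |
|---|---|---|
| 16 | ]0.196, 5.10[ | ]0.182, 5.49[ |
| 128 | ]0.492, 2.03[ | ]0.223, 4.47[ |
| 1024 | ]0.848, 1.18[ | ]0.223, 4.47[ |
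| 16384 | ]0.988, 1.01[ | ]0.223, 4.47[ |

The two intervals are close when $n$ is comparable to $\lambda$. For longer signals the first one collapses, while the exact one stabilizes.

## VI. Conclusion

The diagonal of the matrix $Q$ provides thresholds for truncated quadratic regularization with any observation operator and any differences. For independent differences, these thresholds describe exactly the values taken at global minimizers. For images, they are exact for denoising under weak smoothing, and nearly optimal under the hypotheses of Theorem 4.

We have not determined the optimal thresholds of images under strong smoothing. Their ratio is only located between $2-o(1)$ and $3$. The constant $C$ in Theorem 4 comes from a compactness argument and is not explicit.

## Appendix A: Quadratic Representation and Transfer of Minimizers

We omit $y$ when it is fixed. For $J\subseteq\{1,\dots,r\}$, the line-variable formulation of [1], [2] uses the functions

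$$\mathcal E_J(x)=\|Ax-y\|^2+\lambda^2\sum_{i\notin J}(g_i^Tx)^2+\alpha\,\#J. \tag{20}$$

Each one is a nonnegative quadratic function, so it attains its minimum.

*Lemma 1:* We have $\min\mathcal E=\min_J\min\mathcal E_J$. If $J$ attains the outer minimum, every minimizer of $\mathcal E_J$ is a global minimizer of $\mathcal E$. Conversely, if $\hat x$ is a global minimizer and $\hat J=\mathcal J(\hat x)$, then for all $v$,

$$\mathcal E_{\hat J}(\hat x+v)=\mathcal E(\hat x)+v^THv-\lambda^2\|G_{\hat J}v\|^2. \tag{21}$$

*Proof:* For every $x$, we have $\mathcal E(x)=\min_J\mathcal E_J(x)=\mathcal E_{\mathcal J(x)}(x)$. This gives the first two claims. It also shows that $\hat x$ minimizes $\mathcal E_{\hat J}$, so the expansion of $\mathcal E_{\hat J}$ at $\hat x$ has no linear term. ∎

Call $x$ *attainable for $A$* if it is a global minimizer of (1) for some data.

*Lemma 2:* If $\hat x$ is attainable for $B$ and $A^TA\succeq B^TB$, then $\hat x$ is attainable for $A$.

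*Proof:* Let $z$ be data for $B$ that yield $\hat x$. The point $\hat x$ remains a global minimizer when $\|Bx-z\|^2$ is replaced by

$$f(x)=\|Bx-z\|^2+(x-\hat x)^T(A^TA-B^TB)(x-\hat x).$$

Write $f(x)=\|Ax\|^2-2b^Tx+\text{const}$. Since $f\ge0$, the vector $b$ is orthogonal to $\operatorname{Ker}A$. Hence $b=A^Ty$ for some $y$, and $f(x)=\|Ax-y\|^2+\text{const}$. ∎

*Lemma 3:* Let $G$ come from a graph, let $U$ be a set of nodes, and let $\sigma>0$. Every vector attainable for $\sigma I$ on the subgraph induced by $U$ extends to a vector attainable for $\sigma I$ on the whole graph.

*Proof:* Let $\hat x$ be a global minimizer on $U$ for data $y$, with value $E_U$. Let $N$ be the number of links leaving $U$, and put $E_0=E_U+\alpha N$. Outside $U$, extend $\hat x$ by a constant $T$ and $y$ by $\sigma T$. The extension has objective value at most $E_0$.

Any $x$ with $\mathcal E(x)\le E_0$ satisfies $|\sigma x_p-y_p|\le\sqrt{E_0}$ at every node. If $T$ is large enough, all $N$ links leaving $U$ are therefore jumps of every such $x$. It follows that $\mathcal E(x)\ge E_U+\alpha N=E_0$, so the extension is a global minimizer. ∎

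## Appendix B: Proofs for Section II

### A. Proof of Proposition 1

Since $\operatorname{Ker}H\subseteq\operatorname{Ker}G$, the nonzero vector $g_k$ lies in the range of $H$. Hence $g_k^TH^\dagger g_k>0$. The Cauchy–Schwarz inequality gives $(g_k^Tv)^2\le(g_k^TH^\dagger g_k)(v^THv)$, with equality for multiples of $H^\dagger g_k$. Therefore

$$\lambda^2+\kappa_k=\min\{v^THv:\ g_k^Tv=1\}=\frac1{g_k^TH^\dagger g_k}. \tag{22}$$

This proves (7), and the other claims follow from (7). ∎

### B. Proof of Proposition 2

Put $\hat J=\mathcal J(\hat x)$. For a vector $c$, let $v_c=\lambda^2H^\dagger G_K^Tc$. Then

$$G_Kv_c=(I-Q_K)c,\qquad v_c^THv_c=\lambda^2c^T(I-Q_K)c.$$

a) We use (21), followed by $\|z\|^2\ge2c^Tz-\|c\|^2$ with $z=t+G_Kv_c$:

$$\begin{aligned}0&\le\mathcal E_{\hat J\cup K}(\hat x+v_c)-\mathcal E(\hat x)\\&\le v_c^THv_c-\lambda^2\|t+G_Kv_c\|^2+\alpha\,\#K\\&\le\lambda^2\big(c^TQ_Kc-2c^Tt+\theta^2\,\#K\big).\end{aligned} \tag{23}$$

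Replace $c$ by $sc$. The resulting polynomial in $s\in\mathbb R$ is nonnegative, which gives (8).

b) Take $v=v_{-t}$. Since $K\subseteq\hat J$, (21) yields

$$\begin{aligned}0&\le\mathcal E_{\hat J\setminus K}(\hat x+v)-\mathcal E(\hat x)\\&\le v^THv-\lambda^2\|G_Kv\|^2+\lambda^2\|t+G_Kv\|^2-\alpha\,\#K\\&=\lambda^2\big(t^TQ_Kt-\theta^2\,\#K\big).\end{aligned} \tag{24}$$

This is (9). ∎

### C. Proof of Theorem 1

Take $K=\{k\}$ and $t=g_k^T\hat x$. If $|t|<\theta$, then (8) gives $|t|\le\theta\gamma_k$. Otherwise (9) gives $\gamma_k|t|\ge\theta$. This proves (10).

Now let $\gamma_k>0$. If $|t|=\theta\gamma_k$, the last line of (23) vanishes for $c=t/\gamma_k^2$. If $|t|=\theta/\gamma_k$, the last line of (24) vanishes. In both cases, adding a nonzero multiple of $H^\dagger g_k$ to $\hat x$ produces a second global minimizer. ∎

## Appendix C: Proofs for Section III

### A. Proof of Theorem 2

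Let $y=sAv_k$. For every nonempty $J$ we have $\mathcal E_J\ge\alpha$, and $\mathcal E_{\{k\}}(sv_k)=\alpha$.

It remains to minimize $\mathcal E_\emptyset$. We have $Hv_k=A^TAv_k+\lambda^2g_k$. Thus $x_0=s(v_k-\lambda^2H^\dagger g_k)$ satisfies $Hx_0=A^Ty$ and minimizes $\mathcal E_\emptyset$. Moreover, $g_k^Tx_0=s\gamma_k^2$, and

$$\begin{aligned}\mathcal E_\emptyset(x_0)&=\mathcal E_\emptyset(sv_k)-(sv_k-x_0)^TH(sv_k-x_0)\\&=\lambda^2s^2-\lambda^2s^2(1-\gamma_k^2)=\lambda^2s^2\gamma_k^2.\end{aligned}$$

By Lemma 1, $\min\mathcal E=\min\{\lambda^2s^2\gamma_k^2,\alpha\}$, and (12) follows. As $s$ ranges over $[0,\infty[$, the differences in (12) fill the right side of (11). The opposite inclusion is Theorem 1. ∎

### B. Proof of Proposition 3

Choose $c$ so that $v^*=c\mathbf 1-u_k$ satisfies $Av^*=-MAu_k$. Since $Dv^*=e_k$, this vector is feasible in (7) and has value $\xi_k$. Hence $\kappa_k\le\xi_k$ and $\gamma_k\le\Gamma_k$.

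Equality holds if and only if $v^*$ solves the convex problem (7). The gradient of its objective at $v^*$ is $-2A^TMAu_k$. The feasible directions are spanned by $\mathbf 1$ and the $u_i$, $i\ne k$. Since $MA\mathbf 1=0$, optimality is equivalent to $(MAu_i)^T(MAu_k)=0$ for all $i\ne k$. For $A=I$, this inner product equals $\min(i,k)\,(n-\max(i,k))/n>0$. ∎

### C. Proof of Proposition 4

Taking $v=g_k/2$ in (7) gives $2\kappa_k\le a^2+(\Delta-1)\lambda^2$, which is (13).

For (14), let $H_\infty$ be the operator on $\ell^2(\mathbb Z^d)$ with quadratic form $a^2\sum_pz_p^2+\lambda^2\sum_{\{p,q\}}(z_p-z_q)^2$. Its Fourier symbol is $a^2+\lambda^2\psi(\omega)$, where $\psi(\omega)=\sum_i(2-2\cos\omega_i)$. Extend $g_k$ by zero, put $z=H_\infty^{-1}g_k$, and let $v$ be the restriction of $z$ to the grid. Then $v^THv\le\langle z,H_\infty z\rangle$ and $g_k^Tv=\langle g_k,z\rangle$, so

$$g_k^TH^\dagger g_k\ge2g_k^Tv-v^THv\ge\langle g_k,H_\infty^{-1}g_k\rangle=\frac1{d(2\pi)^d}\int_{[-\pi,\pi]^d}\frac{\psi(\omega)\,d\omega}{a^2+\lambda^2\psi(\omega)}.$$

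The last equality uses Parseval's formula and the symmetry between the $d$ axes. Inserting this bound in (6) gives (14). For $d=1$, the right side of (14) equals $(1+4\Lambda)^{-1/2}$. ∎

## Appendix D: Proofs for Section IV

For $A=I$, a graph reduced to one link has $\gamma^2=1/(1+2\lambda^2)$. Theorem 2 and Lemma 3 therefore show that, on every graph and for $A=I$,

$$\big[0,\theta/\sqrt{1+2\lambda^2}\,\big]\cup\big[\theta\sqrt{1+2\lambda^2},\infty\big[\ \subseteq\mathcal T_k. \tag{25}$$

### A. Proof of Theorem 3

Let $k$ be the link $\{p,q\}$. For $t\in[0,\theta]$, put $x_0=tg_k/2$ and $y=Hx_0$, so that $x_0$ minimizes $\mathcal E_\emptyset$. With $z_J=G_Jx_0$, we have

$$\begin{aligned}\mathcal E_J(x_0+v)-\mathcal E_\emptyset(x_0)&=v^THv-\lambda^2\|z_J+G_Jv\|^2+\alpha\,\#J\\&\ge\|v\|^2-2\lambda^2z_J^TG_Jv-\lambda^2\|z_J\|^2+\alpha\,\#J\\&\ge\lambda^2\big(\theta^2\,\#J-\|z_J\|^2-\lambda^2\|G_J^Tz_J\|^2\big).\end{aligned} \tag{26}$$

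We claim that the last line is nonnegative for $J\ne\{k\}$. Put $\varepsilon=1$ if $k\in J$ and $\varepsilon=0$ otherwise. Suppose that $J\setminus\{k\}$ has $i$ links at $p$ and $j$ links at $q$, and put $s=i+j$. Then

$$\|z_J\|^2=\frac{t^2}4(4\varepsilon+s),\qquad\|G_J^Tz_J\|^2\le\frac{t^2}4\big[(2\varepsilon+i)^2+(2\varepsilon+j)^2+s\big].$$

The second bound allows for common neighbors of $p$ and $q$, where the two contributions have opposite signs. There are two cases.

- Suppose $s\ge1$. The bracket is at most $8+5s+i^2+j^2$. This equals $14$ for $s=1$ and is at most $(\Delta+8)s$ for $s\ge2$. Since $\Delta\ge4$, it is always at most $3(\Delta+1)s$. Hence $\|z_J\|^2+\lambda^2\|G_J^Tz_J\|^2\le t^2(\varepsilon+s)\le\theta^2\,\#J$.
- Suppose $s=0$. The same sum equals $\varepsilon t^2(1+2\lambda^2)\le2\varepsilon\theta^2$. If $\varepsilon=1$, then $\#J\ge2$ because $J\ne\{k\}$.

This proves the claim. By Lemma 1, only $J=\emptyset$ and $J=\{k\}$ need to be compared.

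For $J=\{k\}$, fix $\zeta=g_k^Tv$. By (22), the minimum of the first line of (26) under this constraint is $(\lambda^2+\kappa_k)\zeta^2-\lambda^2(t+\zeta)^2+\alpha$. Here $\kappa_k>0$, since $A=I$. The best choice is $\zeta=\lambda^2t/\kappa_k$. It gives the value $\alpha-\lambda^2t^2/\gamma_k^2$ and the $k$th difference $t+\zeta=t/\gamma_k^2$.

Thus $t\in\mathcal T_k$ for $t\le\theta\gamma_k$, and $t/\gamma_k^2\in\mathcal T_k$ for $\theta\gamma_k\le t\le\theta$. So $\mathcal T_k$ contains $[0,\theta\gamma_k]\cup[\theta/\gamma_k,\theta/\gamma_k^2]$. Finally, (13) gives

$$\gamma_k^{-2}\ge1+\frac{2\lambda^2}{1+(\Delta-1)\lambda^2}\ge1+\lambda^2\ge\sqrt{1+2\lambda^2},$$

so (25) supplies all larger values. ∎

### B. Results Used from the Continuous Theory

For a special function of bounded variation ($SBV$) $u$, with discontinuity set $S_u$, put

$$MS(u,B)=\int_B|\nabla u|^2+\mathcal H^1(S_u\cap B),$$

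where $\mathcal H^1$ is length. Call $u\in SBV_{\rm loc}(\mathbb R^2)$ an *entire minimizer* if, for every open disk $B$, $MS(u,B)$ is finite and cannot be lowered by changing $u$ on a compact subset of $B$. The *crack tip* is the function

$$w(\rho\cos\phi,\rho\sin\phi)=\sqrt{2\rho/\pi}\,\sin(\phi/2),\qquad-\pi<\phi<\pi.$$

It is discontinuous across the negative horizontal axis, and $|\nabla w|^2=1/(2\pi\rho)$. On $\Omega=\,]-1,1[^2$ we have $|w|<1$.

For an even integer $L$, put $h=1/L$ and $V_L=\{h(i-\frac12,j-\frac12):-L<i,j\le L\}$, with nearest neighbors linked. We identify a function on $V_L$ with its piecewise constant extension to $\Omega$. For $b>0$, define

$$F_{L,b}(u)=\sum_{\text{links }\{p,q\}}\min\{(u(p)-u(q))^2,\,bh\}.$$

We use two published results.

**R1** (Chambolle [10], [11]). Suppose that $|u_L|\le1$, that $u_L\to u$ in $L^2(\Omega)$ as $L\to\infty$, and that $F_{L,b}(u_L)$ is bounded. Then $u\in SBV(\Omega)$ and

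$$\int_\Omega|\nabla u|^2+b\,\mathcal H^1(S_u)\le\liminf F_{L,b}(u_L).$$

The cited results give this inequality with the $\ell^1$ length of $S_u$, which is at least $\mathcal H^1(S_u)$.

**R2** (Bonnet and David [12]; for the second assertion see also [13, Th. 1.4.6]). The function $w$ is an entire minimizer. Moreover, let $u$ be an entire minimizer with $\nabla u\not\equiv0$, such that all but at most one of the components of $\overline{S_u}$ lie in a fixed bounded set. Then $u$ equals $w$ up to a rigid motion, a change of sign and an additive constant.

The assertions in R2 are stated in those references for closed discontinuity sets. That formulation is equivalent to the $SBV$ one by [14]; see [13, App. B].

### C. A Global Minimizer with a Contour That Ends

Let $W_L=\{p\in V_L:\|p\|_\infty>1/2\}$. For $\mu>0$, consider

$$\mathcal F(u)=\mu h^2\sum_{p\in W_L}(u(p)-w(p))^2+F_{L,1}(u). \tag{27}$$

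The central part of the grid carries no data term. In this scaling, a link is a jump if $(u(p)-u(q))^2\ge h$. A *square* is a cycle of four links.

*Lemma 4:* There is an absolute constant $C_0\ge1$ such that, for every even $L\ge C_0$ and every $\mu\ge C_0$, some global minimizer of $\mathcal F$ has a square with exactly one jump.

*Proof:* Suppose that the statement fails along a sequence with $L\to\infty$ and $\mu\to\infty$. Clipping to $[-1,1]$ does not increase $\mathcal F$, so we can choose global minimizers $u_L$ with $|u_L|\le1$. Let $N_L$ be the number of jumps of $u_L$.

*Step 1: Energy bound.* We compare $u_L$ with the samples of $w$, for which the data term vanishes. The $L$ links crossing the negative axis contribute at most $Lh=1$.

Every other link lies at a distance $\rho\ge h/2$ from the origin and contributes at most $h^2/(2\pi\rho)$. For $h\le\delta$, those within distance $\delta$ of the origin contribute $O(\delta)$ in total. The squared differences on the remaining links form a Riemann sum for the integral of $|\nabla w|^2$ over $\Omega\cap\{\rho>\delta\}$. Letting $L\to\infty$ and then $\delta\to0$, we get

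$$\limsup F_{L,1}(u_L)\le\limsup\mathcal F(u_L)\le\int_\Omega|\nabla w|^2+1=MS(w,\Omega). \tag{28}$$

*Step 2: Convergence to $w$.* There are at most $8L^2$ links, and $hN_L\le F_{L,1}(u_L)$. The total variation of $u_L$ in $\Omega$ is therefore bounded:

$$h\sum_{\{p,q\}}|u_L(p)-u_L(q)|\le\sqrt{8F_{L,1}(u_L)}+2hN_L.$$

We pass to a subsequence converging in $L^2(\Omega)$ to some $u$. Since $\mu\to\infty$, (28) forces $u=w$ outside $[-\frac12,\frac12]^2$. By R1 and (28), $u\in SBV(\Omega)$ and $MS(u,\Omega)\le MS(w,\Omega)$.

Extend $u$ by $w$ to the plane. Let $B\supset\overline\Omega$ be an open disk, and let $v$ differ from $u$ only on a compact subset of $B$. Then $v$ also differs from $w$ only on a compact subset of $B$, so R2 gives

$$MS(v,B)\ge MS(w,B)\ge MS(u,B).$$

Hence $u$ is an entire minimizer. Outside a bounded set, $\overline{S_u}$ is a half-line, so the second part of R2 applies. Since $u$ and $w$ agree outside a bounded set, the formula for $|\nabla w|^2$ shows that their tips coincide. Their half-lines, signs and additive constants then coincide too. Thus $u=w$, and

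$$\epsilon_L:=h^2\sum_{p\in V_L}(u_L(p)-w(p))^2\longrightarrow0. \tag{29}$$

*Step 3: The number of jumps.* We have $F_{L,1/2}(u_L)\le F_{L,1}(u_L)-hN_L/2$. By R1 with $b=1/2$ and by (28),

$$\int_\Omega|\nabla w|^2+\frac12\le\int_\Omega|\nabla w|^2+1-\frac12\limsup hN_L.$$

Therefore

$$N_L\le L+o(L). \tag{30}$$

*Step 4: A ring with exactly one jump.* For $\ell=1,\dots,L$, let the ring $R_\ell$ be the closed path through the pixels with $\|p\|_\infty=s_\ell:=(\ell-\frac12)h$. The rings are disjoint. We first show that only $o(L)$ of them are free of jumps.

Fix $0<\eta<\delta<1$, and put $\nu=\lfloor\eta L\rfloor$. Let $R_\ell$ be free of jumps, with $s_\ell\ge\delta$, and let $f_\ell$ be the sum of the squared differences of $u_L$ along it. For $1\le j\le\nu$, the pixels $p_j^\pm=(-s_\ell,\pm(j-\frac12)h)$ lie on $R_\ell$ and are joined by fewer than $2\nu$ of its links. Hence

$$(u_L(p_j^+)-u_L(p_j^-))^2\le2\nu f_\ell,\qquad\text{whereas}\qquad w(p_j^+)-w(p_j^-)\ge2\sqrt{\delta/\pi}\ge\sqrt\delta.$$

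It follows that

$$\delta\le3\big[\,2\nu f_\ell+(u_L-w)^2(p_j^+)+(u_L-w)^2(p_j^-)\big].$$

Let $Z$ be the number of such rings. Their $f_\ell$ add up to at most $F_{L,1}(u_L)$. Summing over $j$ and over these rings, and multiplying by $h/\nu$, gives

$$\delta\,hZ\le6\nu h\,F_{L,1}(u_L)+\frac{3\epsilon_L}{\nu h}.$$

By (28) and (29), $\limsup hZ\le6\eta\,MS(w,\Omega)/\delta$. Since $\eta$ is arbitrary, $Z=o(L)$. At most $\delta L+1$ rings have $s_\ell<\delta$, and $\delta$ is arbitrary too. So only $o(L)$ rings are free of jumps.

By (30), only $o(L)$ rings can then carry two or more jumps. For large $L$, some ring $R_\ell$ with $\ell\le L/2$ therefore carries exactly one jump. No pixel inside it belongs to $W_L$.

*Step 5: The contour must end.* Form a graph whose nodes are the squares inside this ring, two squares being joined when their common side is a jump. By assumption, no square has exactly one jump. So the square bordering the jump of $R_\ell$ has degree at least one, and no other square has degree one. A forest with at least one link has at least two nodes of degree one. Hence this graph contains a cycle.

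The polygon through the centers of the squares of this cycle encloses a nonempty set $U$ of pixels, disjoint from $W_L$. Every link leaving $U$ crosses the polygon and is a jump. We now use a discrete form of the classical argument excluding pockets [13, Sec. 4.3]. Add a constant to $u_L$ on $U$, chosen to cancel the difference on one of these links. That term of $F_{L,1}$ drops from $h$ to $0$. The other links leaving $U$ already had the maximal cost $h$, and all remaining terms of (27) are unchanged. This contradicts the minimality of $u_L$. ∎

### D. Proof of Theorem 4

Put $C=6C_0$. Let $L$ be the smallest even integer not less than $C_0\max\{1,\lambda/\sigma\}$, and let $\mu=(\sigma L/\lambda)^2$. Then $\mu\ge C_0$ and $2L\le C\max\{1,\lambda/\sigma\}$.

The change of variables $x_p=\theta\sqrt L\,u(p)$ gives

$$\alpha L\,\mathcal F(u)=\sigma^2\sum_{p\in W_L}\big(x_p-\theta\sqrt L\,w(p)\big)^2+\sum_{\{p,q\}}\varphi(x_p-x_q),$$

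and it preserves jumps. The right side has the form (1) on a block of $2L\times2L$ pixels, with an operator $B$ satisfying $B^TB\preceq\sigma^2I$. By Lemmas 4 and 2, some $\hat x$ attainable for $\sigma I$ on this block has a square with exactly one jump.

Let $t\ge\theta$ be the magnitude of that jump, and let $t'<\theta$ be the largest magnitude on the other three sides. The oriented differences around a square add up to zero, so $t\le3t'$.

Place the block in a lattice plane through link $k$, so that the link carrying $t$ falls on $k$. By hypothesis, the block lies in $V$, and it is an induced subgraph. Lemma 3 extends $\hat x$ to a vector attainable for $\sigma I$ on $V$, and this vector is attainable for $A$ by Lemma 2. Thus $t\in\mathcal T_k$. A second placement gives $t'\in\mathcal T_k$. Consequently,

$$\theta_k^+\le t\le3t'\le3\theta_k^-.$$

Together with Theorem 1, this yields (19). ∎

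### E. Proof of Corollary 1

In each half of (19), the upper bound is $3\gamma_k^2$ times the lower one. The integral in (14) tends to zero as $\Lambda\to\infty$, by dominated convergence. So $3\gamma_k^2\le3/2+o(1)$ for $d=2$.

Now let $A=I$. If $\lambda\ge1$, then (13) with $\Delta=4$ gives $3\gamma_k^2\le2$. If $\lambda\le1$, then (25) gives $\theta_k^-\ge\theta/\sqrt3$ and $\theta_k^+\le\sqrt3\,\theta$, so the factor is at most $\sqrt3\,\gamma_k<2$. ∎

## References

[1] S. Geman and D. Geman, "Stochastic relaxation, Gibbs distributions, and the Bayesian restoration of images," *IEEE Trans. Pattern Anal. Machine Intell.*, vol. 6, pp. 721–741, 1984.

[2] A. Blake and A. Zisserman, *Visual Reconstruction*. Cambridge, MA: MIT Press, 1987.

[3] M. Nikolova, "Thresholding implied by truncated quadratic regularization," *IEEE Trans. Signal Processing*, vol. 48, pp. 3437–3450, 2000.

[4] M. Nikolova, "Analysis of the recovery of edges in images and signals by minimizing nonconvex regularized least-squares," *Multiscale Model. Simul.*, vol. 4, pp. 960–991, 2005.

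[5] M. Fornasier and R. Ward, "Iterative thresholding meets free-discontinuity problems," *Found. Comput. Math.*, vol. 10, pp. 527–567, 2010.

[6] C. Wu, X. Lin, and Y. Zhao, "On anisotropic non-Lipschitz restoration model: Lower bound theory and convergent algorithm," arXiv:2105.10703, 2021.

[7] C. Wu, Z. Liu, and S. Wen, "A general truncated regularization framework for contrast-preserving variational signal and image restoration: Motivation and implementation," arXiv:1611.08817, 2016.

[8] Y. She and A. B. Owen, "Outlier detection using nonconvex penalized regression," *J. Amer. Statist. Assoc.*, vol. 106, pp. 626–639, 2011.

[9] M. Nikolova, "Description of the minimizers of least squares regularized with $\ell_0$-norm. Uniqueness of the global minimizer," *SIAM J. Imaging Sci.*, vol. 6, pp. 904–937, 2013.

[10] A. Chambolle, "Image segmentation by variational methods: Mumford and Shah functional and the discrete approximations," *SIAM J. Appl. Math.*, vol. 55, pp. 827–863, 1995.

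[11] A. Chambolle, "Finite-differences discretizations of the Mumford–Shah functional," *ESAIM: M2AN*, vol. 33, pp. 261–288, 1999.

[12] A. Bonnet and G. David, *Cracktip Is a Global Mumford–Shah Minimizer*, Astérisque, no. 274. Paris: Soc. Math. France, 2001.

[13] C. De Lellis and M. Focardi, *The Regularity Theory for the Mumford–Shah Functional on the Plane*. EMS Press, 2025; arXiv:2308.14660.

[14] E. De Giorgi, M. Carriero, and A. Leaci, "Existence theorem for a minimum problem with free discontinuity set," *Arch. Rational Mech. Anal.*, vol. 108, pp. 195–218, 1989.
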